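\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\A}{{\bf A}}\newcommand{\B}{{\bf B}}\newcommand{\D}{{\bf D}}
\newcommand{\Hb}{{\bf H}}\newcommand{\I}{{\bf I}}\newcommand{\Lb}{{\bf L}}
\newcommand{\M}{{\bf M}}\newcommand{\N}{{\bf N}}\newcommand{\Pb}{{\bf P}}
\newcommand{\Q}{{\bf Q}}\newcommand{\R}{{\bf R}}\newcommand{\Sm}{{\bf S}}
\newcommand{\U}{{\bf U}}\newcommand{\V}{{\bf V}}\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}\newcommand{\Y}{{\bf Y}}\newcommand{\Z}{{\bf Z}}
\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}\newcommand{\z}{{\bf z}}
\newcommand{\ub}{{\bf u}}\newcommand{\vb}{{\bf v}}\newcommand{\db}{{\bf d}}
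\newcommand{\e}{{\bf e}}\newcommand{\g}{{\bf g}}\newcommand{\one}{{\bf 1}}
\newcommand{\Del}{{\bm\Delta}}\newcommand{\Sig}{{\bm\Sigma}}
\newcommand{\Om}{{\bm\Omega}}\newcommand{\om}{{\bm\omega}}
\newcommand{\ps}{{\bm\psi}}\newcommand{\ph}{{\bm\phi}}
\newcommand{\Pj}{{\bm\Pi}}\newcommand{\tht}{{\bm\theta}}
\newcommand{\T}{{\sf T}}\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Var}{Var}

\title{Community detection in arbitrarily heterogeneous large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two hidden communities in a dense graph with edge probabilities $W_{ij}(1\pm\eps)$. The background $\W$ is an unknown matrix with entries bounded away from $0$ and $1$. It is chosen independently of the communities and is otherwise arbitrary. The degree-corrected block model is the case of rank one. We prove that a contrast $\eps$ of order $n^{-1/2}$, which is already needed when $\W$ is constant and known, suffices for every $\W$: one can output $\cO(\eps^{-2})$ partitions, one of which is nearly correct. This list size is optimal up to a logarithm. We then give a spectral algorithm which finds a list in polynomial time, again for every $\W$, once $\eps\ge Cn^{-1/4}$. The exponent $1/4$ is matched by a lower bound for low-degree polynomials. In both positive results, $\cO(\log n)$ labeled nodes reduce the list to a single partition.
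\end{abstract}

\section{Introduction and Motivations}

Belonging to the same community is only one of the reasons why two nodes of a network are linked, and often a weak one. The degree-corrected stochastic block model (DCSBM) \cite{KN} accounts for one other reason, the popularity $q_i$ of each node. Tiomoko Ali and Couillet \cite{TC} studied its dense regime. For two balanced classes with labels $x_i=\pm1$, their edge probabilities take the form $q_iq_j(1+\eps x_ix_j)$, with $\eps$ of order $n^{-1/2}$. The heterogeneity is then $\sqrt n$ times stronger than the signal. It can still be removed, because it has rank one and is estimated by the degrees, and \cite{TC} determines the best power of the degrees by which to normalize the modularity matrix.

Much more is now known about this model. There are minimax rates \cite{GMZZ}, spectral methods for sparse graphs \cite{GLM,DCT}, and exact thresholds when the noise profile is known \cite{GKKZ,MKK}. Other works replace popularity by a latent geometry \cite{PP,ASV}. All of them use a description of the heterogeneity. Semirandom and robust results restrict it in other ways. It must favor the communities \cite{FK,MPW}, or affect a small fraction of the edges \cite{HHMRS}. The model of \cite{MMV} allows arbitrary graphs, but its goal is to approximate the value of a cut.

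We ask what can be done with \emph{no model of the heterogeneity}. We replace $q_iq_j$ by an arbitrary unknown $W_{ij}$ and keep from \cite{TC} only that the background is dense and independent of the classes.

The difficulty is visible in the spectrum. The classes create an eigenvalue near $\eps$ in the normalized adjacency matrix. The background can create about $\eps^{-2}/\log n$ eigenvalues at the same place, and then no single eigenvector is informative. The background can even contain other partitions with exactly the same statistics as the true one. As in list-decodable learning \cite{CSV}, the natural goal is therefore a short list of partitions. Enumerating the dominant eigenspace, in the manner of \cite{FrK}, gives a list of size $\exp(\cO(\eps^{-2}))$. This is polynomial only for $\eps\gtrsim(\log n)^{-1/2}$, and we know of no better earlier guarantee for general $\W$.

We obtain the following results.
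\begin{itemize}
\item The scale $n^{-1/2}$ of \cite{TC} survives arbitrary heterogeneity. If $\eps\ge Cn^{-1/2}$, a list of $\cO(\eps^{-2})$ partitions contains a nearly correct one (Theorem~\ref{th:stat}). The contrast is optimal up to a constant, and the list size up to a logarithm.
\item If $\eps\ge Cn^{-1/4}$, a spectral algorithm produces a list with the same accuracy in polynomial time (Theorem~\ref{th:alg}).
\item If $\eps=o(n^{-1/4}/\sqrt{\log n})$, there is a random background on which low-degree polynomials cannot even distinguish true labels from random ones (Theorem~\ref{th:low}). At the scale $n^{-1/2}$ this holds for every degree $o(n/\log^2n)$, however large the constant in $\eps$.
\end{itemize}
So for two symmetric classes, where the ordinary block model has no gap between statistics and computation, unknown heterogeneity opens a gap of polynomial size, in the low-degree sense.

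Several ingredients come from elsewhere. Penalizing a Frobenius norm to force a measure to cover all solutions is used in list-decodable regression \cite{KKK,RY}. Linearizing the constraints $x_i^2=1$ is the idea of the analytical constant modulus algorithm \cite{VP}, and our rounding is related to the Gaussian rounding of \cite{MSS}. For a sign vector planted in a \emph{Gaussian} subspace, the critical dimension $\sqrt n$ is known \cite{MW,DDW}, and our lower bound adapts that computation. What is new in the two positive results is that the competing structure is arbitrary. It may contain exponentially many sign vectors, and independence from the labels is all that separates it from the signal.

\medskip
{\it Notations:} $\|\cdot\|$ is the Euclidean or operator norm. $\|\cdot\|_F$ is the Frobenius norm, also used for linear maps on matrices. $\mathcal D(\vb)$ is the diagonal matrix built on $\vb$, $\e_i$ is the $i$-th basis vector, and $\Pj_E$ is the orthogonal projector on $E$. The constants $C,c>0$ depend only on the parameters $w,\delta$ below and may change from line to line. $\cO(a)$ and $\cO_F(a)$ denote terms whose norm $\|\cdot\|$, respectively $\|\cdot\|_F$, is at most $Ca$.

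\section{Preliminaries}

Fix $w,\delta\in(0,\frac12)$.

\begin{assumption}\label{as}
$\W$ is a symmetric $n\times n$ matrix with entries in $[w,1-w]$, and $0<\eps\le w/2$. The labels $x_1,\dots,x_n$ are independent uniform signs. Given them, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with parameters
\[W_{ij}(1+\eps x_ix_j).\]
\end{assumption}

An algorithm receives $\A,\eps,w,\delta$, and knows nothing else about $\W$. Our guarantees are uniform in $\W$, so they also cover every random background independent of $\x$. The fraction of nodes misclassified by $\y\in\{\pm1\}^n$ is
\[\err(\y,\x)=\tfrac12\big(1-|\x^\T\y|/n\big).\]
An algorithm \emph{$\delta$-recovers} the communities if, for every $\W$, with probability at least $1-\delta$ its output list contains some $\y$ with $\err(\y,\x)\le\delta$. Three quantities recur:
\[k=\eps^{-2},\qquad \sigma=\sqrt{k/n},\qquad \tau=k/\sqrt n.\]
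Up to a constant, $k$ bounds the number of eigenvalues that compete with the signal. Theorem~\ref{th:stat} assumes that $\sigma$ is small, and Theorem~\ref{th:alg} that $\tau$ is small.

The Bernoulli noise in $\A$ depends on the labels. We control this dependence by adding more noise. Let $\Y$ be symmetric with zero diagonal, with $Y_{ij}$, $i<j$, equal to $A_{ij}$ plus an independent uniform variable on $[-\frac12,\frac12]$. Put
\[\db=\Y\one,\quad \D=\mathcal D(\db),\quad \bar\db=\W\one,\quad \bar\D=\mathcal D(\bar\db),\quad \X=\mathcal D(\x).\]

\begin{lemma}[Separating the labels from the noise]\label{lm:split}
The pair $(\x,\Y)$ can be realized so that
\[\Y=\Y_0+\eps\,\X\Y_1\X,\]
where $(\Y_0,\Y_1)$ is independent of $\x$. Each $\Y_s$ is symmetric with zero diagonal, and its entries above the diagonal are independent, bounded by $2/w$, and have means $W_{ij}$.
\end{lemma}

Since $\Y_0\x$ is a sum with random signs, the lemma gives $\Y\x\approx\eps\D\x$ for every $\W$. Our task is to single out $\x$ among all approximate solutions of this equation.

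\section{Main Results}

\subsection{The statistical threshold}

The first algorithm spreads mass over all approximate solutions, with a repulsion between correlated ones. It takes exponential time. Let $\beta=\beta(w,\delta)$ be a large constant and $\gamma=\beta^{-2}$.

\begin{algo}\label{al:1}\leavevmode
\begin{enumerate}
\item Set $\R=(\Y-\eps\D)/(\eps n)$ and $\cE(\y)=\beta\|\R\y\|^2$.
\item Among nonnegative measures $\mu$ on $\{\pm1\}^n$, of any total mass, minimize
\[\cF(\mu)=\sum_\y\mu(\y)\big[\log\mu(\y)-1+\cE(\y)-\gamma n\big]+\frac{\gamma n}2\|\Sm_\mu\|_F^2,\qquad \Sm_\mu=\frac1n\sum_\y\mu(\y)\y\y^\T.\]
\item Choose a maximal family of disjoint balls, for the distance $\err$, of radius $\delta/2$ and $\mu$-mass at least $\frac12$. Output their centers.
\end{enumerate}
\end{algo}

\begin{theorem}[Recovery at the scale $n^{-1/2}$]\label{th:stat}
There is $C=C(w,\delta)$ such that, if $\eps\ge Cn^{-1/2}$, Algorithm~\ref{al:1} $\delta$-recovers the communities with a list of size at most $600/(w\eps)^2$.
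\end{theorem}

\begin{proposition}[Optimality]\label{pr:opt}
Let $\delta<\frac14$ and let $n$ be large.
\begin{enumerate}
\item[(i)] $\delta$-recovery with a list of size $e^{o(n)}$ requires $\eps\ge cn^{-1/2}$, even if it is known that $W_{ij}=\frac12$ for all $i,j$.
\item[(ii)] If $\eps\ge n^{-1/2}$, $\delta$-recovery requires a list of size at least $c\eps^{-2}/\log n$.
\end{enumerate}
\end{proposition}

\subsection{A spectral algorithm}

Fix a smooth function $f_1:\mathbb R\to[0,1]$ supported in $[1-w,2]$ with $f_1(1)=1$, and let $f(t)=f_1(t/\eps)$. Define
\[\Lb=\D^{-\frac12}\Y\D^{-\frac12},\qquad \V=\sqrt{\db^\T\one}\;\D^{-\frac12}f(\Lb),\qquad \ps=\frac{\D^{\frac12}\x}{\sqrt{\db^\T\one}}.\]
The rows $\vb_i$ of $\V$ embed the nodes using all eigenvalues of $\Lb$ near $\eps$. The factor $\D^{-1/2}$ in $\V$ is the eigenvector correction $\D^{\alpha-1}$ of \cite{TC} at $\alpha=\frac12$.

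We shall show that $\vb_i\approx\ub_i+x_i\ps$, where the $\ub_i$ are independent of $\x$ and span a space of dimension $\cO(k)$ nearly orthogonal to $\ps$. Consider the symmetric matrices $\B$ for which $\vb_i^\T\B\vb_i$ is nearly constant in $i$. One of them is $\ps\ps^\T$. When $k^2\ll n$, all of them have $\ps$ as an approximate eigenvector, because no quadratic function of $\ub_i$ can cancel the cross term $2x_i\ub_i^\T\B\ps$. This last statement fails in directions carried by few nodes, and the weights $\omega_i$ below remove those directions.

Let $\mathcal S$ be the Euclidean space of symmetric $n\times n$ matrices, $\Pb=\I-\one\one^\T/n$, $\lambda=n^{-1/2}$, and $\chi(t)=\max(-1,\min(t,1))$. Functions act on symmetric matrices through their eigenvalues.

\begin{algo}\label{al:2}\leavevmode
\begin{enumerate}
\item Define $\Phi:\mathcal S\to\mathbb R^n$ by $\Phi\B=n^{-1/2}\,\Pb\,(\vb_i^\T\B\vb_i)_{i=1}^n$.
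\item Let $\om$ be the diagonal of $\Om=\lambda(\lambda\I+\Phi\Phi^*)^{-1}$, and set $\Sig=\frac1n\sum_i\omega_i\vb_i\vb_i^\T$.
\item Draw $m=\lceil C\log n\rceil$ independent centered Gaussian matrices $\B_t\in\mathcal S$ with covariance $\Gamma=({\rm Id}+\Phi^*\Phi/\lambda)^{-1}$.
\item For each ${\bf s}\in\{\pm1\}^m$, output the signs of a top eigenvector of $\sum_ts_t\,\chi(\Sig\B_t\Sig)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Polynomial time at the scale $n^{-1/4}$]\label{th:alg}
There is $C=C(w,\delta)$ such that, if $\eps\ge Cn^{-1/4}$, Algorithm~\ref{al:2} $\delta$-recovers the communities. Its running time and list size are polynomial in $n$.
\end{theorem}

\subsection{Optimality of the exponent $1/4$}

To state a lower bound we turn list recovery into a test. Let
\[p=\lfloor c_0\eps^{-2}/\log n\rfloor,\qquad b={\rm artanh}\,\eps,\qquad s=\lceil\log^2n\rceil,\]
where $c_0=c_0(w)\le1$ is small. Given $\g_1,\dots,\g_n\in\mathbb R^p$, draw the edges independently with probabilities $\min(1,\frac12e^{b\g_i^\T\g_j})$. One observes $\A$ and $x_1,\dots,x_s$ under one of two laws.
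\begin{itemize}
\item Under $\mathbb P$, $\g_i=x_i\tht+\g_i'$. Here $\tht$ is a uniform unit vector and, given $\tht$, the $\g_i'$ are independent $\mathcal N(0,\I-\tht\tht^\T)$ vectors. Both are independent of $\x$.
\item Under $\mathbb Q$, the $\g_i$ are independent $\mathcal N(0,\I)$ vectors, independent of $\x$.
\end{itemize}

\begin{theorem}[Low-degree lower bound]\label{th:low}
Suppose that $\eps\ge n^{-1/2}$ and $\eps^4n\log^2n\to0$.
\begin{enumerate}
\item[(i)] A polynomial-time algorithm for $\delta$-recovery gives a polynomial-time test which accepts with probability at least $1-\delta-o(1)$ under $\mathbb P$, and $o(1)$ under $\mathbb Q$.
\item[(ii)] Let $\ell=o\big(1/(\eps^4n\log^2n)\big)$. Every polynomial $T$ of degree at most $\ell$ in the entries of $\A$, whose coefficients may be arbitrary functions of $x_1,\dots,x_s$, satisfies
\[|\E_{\mathbb P}T-\E_{\mathbb Q}T|\le o(1)\sqrt{\Var_{\mathbb Q}T}.\]
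\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the lower bound]
Bounds such as (ii) are the standard evidence of computational hardness for planted problems \cite{KWB}. They do not exclude all polynomial-time algorithms. For example, lattice reduction finds $\tht$ when the $\g_i$ are observed with exponential precision \cite{ZSWB}. The graph does not provide that precision: perturbing the $\g_i$ by $n^{-4}$ changes its law by $o(1)$ in total variation.
\end{remark}

\subsection{Application: a single partition from few labels}

\begin{corollary}
In Theorems~\ref{th:stat} and~\ref{th:alg}, suppose that the labels of $C\log n$ uniformly sampled nodes are revealed. With probability at least $1-2\delta$, the member of the list which agrees best with them, up to sign, has error at most $2\delta$.
\end{corollary}

This follows from Hoeffding's inequality and a union bound over the list. For comparison, classifying each node by its links to labeled nodes needs order $\eps^{-2}$ labels. That is order $n$ at the threshold of Theorem~\ref{th:stat}, and order $\sqrt n$ at the threshold of Theorem~\ref{th:alg}.

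\section{Concluding Remarks}

In the dense regime, a model of the heterogeneity such as the DCSBM is not needed to reach the contrast $n^{-1/2}$. Independence from the classes is enough, if one accepts a short list or a few labels. Theorems~\ref{th:alg} and~\ref{th:low} indicate that the main benefit of such a model is computational: it moves the threshold of efficient methods from $n^{-1/4}$ to $n^{-1/2}$.

Our results determine exponents and do not give sharp constants. They concern two balanced classes and a known contrast. Unbalanced classes have a nonzero third moment, so we expect a different computational exponent for them. Sparse backgrounds are also open. Finally, Theorem~\ref{th:low} suggests a running time of about $\exp(1/(\eps^4n))$ between the two thresholds, and we do not know an algorithm that achieves it for every $\W$.

\section{Proofs}

\subsection*{Preliminaries}

Each of Theorems~\ref{th:stat} and~\ref{th:alg} uses Markov's inequality fewer than twenty times, always at level $\delta/40$. The other discarded events have probability $o(1)$, uniformly in $\W$ and $\eps$. All estimates are understood on the remaining event. The hypotheses allow us to take $n$ large.

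\begin{proof}[Proof of Lemma~\ref{lm:split}]
The sum of a Bernoulli$(a)$ variable and the uniform noise has quantile function
\[Q_a(t)=\frac t{1-a}-\frac12\quad(t\le1-a),\qquad Q_a(t)=\frac32-\frac{1-t}a\quad(t\ge1-a).\]
This is $(2/w)$-Lipschitz in $a\in[w/2,1-w/2]$. Take independent uniform variables $t_{ij}\in[0,1]$ and put $Q^\pm_{ij}=Q_{W_{ij}(1\pm\eps)}(t_{ij})$. Then $(\Y_0)_{ij}=(Q_{ij}^++Q_{ij}^-)/2$ and $(\Y_1)_{ij}=(Q_{ij}^+-Q_{ij}^-)/(2\eps)$ have the required properties.
\end{proof}

Let $\db_0=\Y_0\one$ and $\D_0=\mathcal D(\db_0)$. The norm bound for symmetric matrices with independent, bounded, centered entries \cite[Section 4.4]{V} gives
\begin{equation}\label{eq:norm}
\|\Y_0-\W\|+\|\Y_1-\W\|\le C\sqrt n.
\end{equation}
We have $\db-\db_0=\eps\X\Y_1\x$ and $(\Y-\eps\D)\x=\Y_0\x+\eps\X(\Y_1\one-\db)$. Moreover $\E\|\Y_s\x\|^2\le Cn^2$. With \eqref{eq:norm} and Hoeffding's inequality, this yields
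\begin{gather}
\|\db-\db_0\|\le C\eps n,\qquad \|\db-\bar\db\|+\|(\Y-\eps\D)\x\|\le Cn,\label{eq:l2}\\
\|\db-\bar\db\|_\infty+\|\db_0-\bar\db\|_\infty+\|(\Y-\eps\D)\x\|_\infty\le C\sqrt{n\log n}.\label{eq:linf}
\end{gather}
In particular all degrees lie in $[wn/2,2n]$. Since ${\bf a}^\T(\bar\D-\W){\bf a}=\frac12\sum_{i,j}W_{ij}(a_i-a_j)^2$,
\begin{equation}\label{eq:gap}
\bar\D-\W\succeq w(n\I-\one\one^\T).
\end{equation}
Finally, for matrices $\M,\N$ independent of $\x$,
\begin{equation}\label{eq:sign}
\E_\x\|\M\X\N\|_F^2=\sum_j\|\M\e_j\|^2\|\N^\T\e_j\|^2.
\end{equation}

\subsection{Proof of Theorem~\ref{th:stat}}

Put $\eta=2\beta^{-3/2}$. We first choose $\beta$ large, and then take $\sigma$ small in terms of $\beta$. In particular $\sqrt\sigma\le\eta$. The constants $C$ in this section do not depend on $\beta$.

Let $\R_0=(\Y_0-\eps\D_0)/(\eps n)$, and define $\cE_0,\cF_0,\mu_0$ from it as in Algorithm~\ref{al:1}. These objects are independent of $\x$. The difference $\Del=\R-\R_0$ satisfies
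\begin{equation}\label{eq:Delta}
{\bf a}^\T\Del\y=\frac1n\sum_{i\ne j}x_ix_j(\Y_1)_{ij}\,a_i(y_j-\eps y_i),\qquad \Del=\frac1n\X\W\X+\cO(\sqrt\sigma).
\end{equation}
The second relation uses \eqref{eq:norm}, \eqref{eq:linf} and $\sigma\ge n^{-1/2}$.

We first show that every approximate solution is either close to $\pm\x$, or is already an approximate solution for the background alone.

\begin{lemma}[Isolation]\label{lm:iso}
Every $\y\in\{\pm1\}^n$ with $\|\R\y\|\le\eta\sqrt n$ satisfies $\err(\y,\x)\le C\eta$ or $\|\R_0\y\|\le C_1\eta\sqrt n$, where $C_1=C_1(w,\delta)$.
\end{lemma}

\begin{proof}
Let ${\bf K}=\X(\bar\D-\W)\X/n$. By \eqref{eq:norm} and \eqref{eq:linf}, $\R=\W/(\eps n)-{\bf K}+\cO(\sqrt\sigma)$. Let $F$ be spanned by the eigenvectors of $\W/(\eps n)$ whose eigenvalues exceed $\sqrt\sigma$ in modulus. Then $\dim F\le\eps^{-2}/\sigma=\sigma n$, and ${\bf K}\y={\bf f}+\cO(\eta\sqrt n)$ with ${\bf f}=\Pj_F{\bf K}\y$.

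The space $G=\bar\D^{-1}F$ does not depend on $\x$. By \eqref{eq:sign},
\begin{equation}\label{eq:G}
\|\W\X\Pj_G\|_F\le Cn\sqrt\sigma,\qquad\|\Pj_G\x\|\le C\sqrt{\sigma n}.
\end{equation}
Hence $\ub=n\bar\D^{-1}{\bf f}\in G$ has norm $\cO(\sqrt n)$ and satisfies ${\bf K}\ub={\bf f}+\cO(\eta\sqrt n)$. By \eqref{eq:gap}, the kernel of ${\bf K}$ is spanned by $\x$ and its other eigenvalues are at least $w$. Therefore
\begin{equation}\label{eq:dec}
\y=\ub+\alpha\x+\cO(\eta\sqrt n),\qquad|\alpha|\le C.
\end{equation}
We may round $\ub$ to a fixed $\eta\sqrt n$-net of a ball of $G$, and $\alpha$ to a fixed $\eta$-net of $[-C,C]$. There are at most $(C/\eta)^{\sigma n+1}\le e^{n/100}$ pairs $(\ub,\alpha)$ in these nets.

Let $a=\min(|\alpha|,|1-|\alpha||)$. The sets $\{\pm1-\alpha\}$ and $\{\pm1+\alpha\}$ are at distance $2a$. Guess $x_i=1$ if $u_i$ is closer to the first set, and $x_i=-1$ otherwise. By \eqref{eq:dec}, this makes at most $C\eta^2n/a^2$ mistakes. The guess depends only on $(\ub,\alpha)$. The probability that $\x$ is within Hamming distance $n/4$ of one of $e^{n/100}$ fixed strings is at most $e^{n/100-n/8}$. Outside this event, $a\le C\eta$ for every $\y$ under consideration.

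If $|1-|\alpha||\le C\eta$, then \eqref{eq:G} and \eqref{eq:dec} give $|\x^\T\y|\ge(1-C\eta)n$. If $|\alpha|\le C\eta$, then \eqref{eq:Delta}--\eqref{eq:dec} give $\|\Del\y\|\le C\eta\sqrt n$, and $\R_0\y=\R\y-\Del\y$.
\end{proof}

The functional $\cF$ is strictly convex and coercive. Its minimizer has full support and satisfies
\begin{equation}\label{eq:gibbs}
\mu(\y)=\exp\big(\gamma n-\cE(\y)-\gamma\,\y^\T\Sm_\mu\y\big).
\end{equation}
Call $\y$ \emph{regular} if $\frac12\cE(\y)+\gamma\y^\T\Sm_\mu\y\le2\gamma n$. A regular $\y$ has $\|\R\y\|\le\eta\sqrt n$ and $\y^\T\Sm_\mu\y\le2n$. Let $k_1=36/(w\eps)^2$.

\begin{lemma}[Mass of the minimizer]\label{lm:mass}
We have $Z:=\sum_\y e^{-\cE(\y)/2}\le e^{\gamma n/2}$. The irregular points have $\mu$-mass at most $e^{-\gamma n/2}$, and the total mass is at most $8k_1+1$. The same statements hold for $\cE_0$ and $\mu_0$.
\end{lemma}

\begin{proof}
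Let $E$ be spanned by the eigenvectors of $\R$ with eigenvalues above $-w/4$. We have $\R\preceq\Y/(\eps n)-\frac w2\I$ and $\|\Y\|_F\le\frac32n$, so $\dim E\le k_1$. Also $\|\R\y\|\ge\frac w4\dist(\y,E)$.

Put $a=\beta w^2/32$. Take a $\sigma\sqrt n$-net of the ball of radius $\sqrt n$ in $E$, with at most $(3/\sigma)^{k_1}$ points. Each $\y$ has a net point $\z$ with $\frac12\cE(\y)\ge a\|\y-\z\|^2-a\sigma^2n$. For any $\z$, factorizing over coordinates gives $\sum_\y e^{-a\|\y-\z\|^2}\le(1+e^{-a})^n$. Thus
\[\log Z\le k_1\log(3/\sigma)+a\sigma^2n+e^{-a}n\le\gamma n/2,\]
by the order in which $\beta$ and $\sigma$ are chosen, since $k_1=C\sigma^2n$. By \eqref{eq:gibbs}, the irregular mass is at most $e^{-\gamma n}Z$.

Let $\nu$ be the restriction of $\mu$ to regular points, and $M$ its mass. A regular point has $\|\Pj_E\y\|^2\ge n/2$. Hence
\[M^2/4\le(\tr\Pj_E\Sm_\nu)^2\le k_1\|\Sm_\nu\|_F^2\le k_1\tr(\Sm_\mu\Sm_\nu)\le2k_1M,\]
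so $M\le8k_1$. The proof for $\mu_0$ is identical.
\end{proof}

The list therefore has at most $16k_1+2\le600/(w\eps)^2$ members. It remains to show that the ball $\mathcal B$ of radius $\delta/2$ around $\x$ has mass at least $\frac12$. By maximality, $\mathcal B$ then meets a chosen ball, whose center is within $\delta$ of $\x$.

\medskip\noindent{\it The direction of $\x$ is covered.}
By \eqref{eq:l2}, $\cE(\x)\le C\beta\sigma^2n$. Also $\mu(\x)\le8k_1+1\le n$. Evaluating \eqref{eq:gibbs} at $\x$ gives
\begin{equation}\label{eq:cover}
\sum_\y\mu(\y)\frac{(\x^\T\y)^2}{n^2}=\frac{\x^\T\Sm_\mu\x}n\ge0.9.
\end{equation}
Suppose that $\mu(\mathcal B)<\frac12$. Let $\mu'$ be the restriction of $\mu$ to the regular points outside $\mathcal B$. Then $\mu''=\mu-\mu'$ has mass $M''\le0.6$. By Lemma~\ref{lm:iso}, $\mu'$ is supported in $\mathcal U=\{\y:\|\R_0\y\|\le C_1\eta\sqrt n\}$, a set independent of $\x$. We show that $\mu'$ contributes at most $0.1$ to \eqref{eq:cover}, which is a contradiction.

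\medskip\noindent{\it Comparison with $\mu_0$.}
The measures $\mu',\mu''$ have disjoint supports, and $\|\Sm_{\mu'}\|_F\le\|\Sm_\mu\|_F$. The log-sum inequality gives $\sum\mu''(\log\mu''+\cE)\ge M''\log(M''/Z)$. Hence
\[\cF(\mu')\le\cF(\mu)+M''(\tfrac32\gamma n+1)+e^{-1}\le\cF(\mu_0)+\gamma n.\]
Write $\cE-\cE_0=2\beta\,\xi+\beta\|\Del\y\|^2$, where $\xi(\y)=(\R_0\y)^\T\Del\y$. For fixed $\y$, \eqref{eq:Delta} gives
\begin{equation}\label{eq:chaos}
\E_\x\|\Del\y\|^2\le C,\qquad\E_\x\xi(\y)^2\le C\|\R_0\y\|^2/n.
\end{equation}
The second bound is at most $C$ on the regular points of $\mu_0$, and at most $Ck$ everywhere. By Lemma~\ref{lm:mass} and Markov's inequality, $\cF(\mu_0)\le\cF_0(\mu_0)+C\beta k$.

On the other hand, $\mu_0$ is a stationary point of $\cF_0$, and the quadratic part of $\cF_0$ is convex. So $\cF_0(\mu')\ge\cF_0(\mu_0)+\mathcal K$, where
\[\mathcal K=\sum_\y\Big[\mu'\log\frac{\mu'}{\mu_0}-\mu'+\mu_0\Big](\y).\]
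Since $\cF(\mu')\ge\cF_0(\mu')+2\beta\sum\mu'\xi$, these inequalities combine into
\begin{equation}\label{eq:KL}
\mathcal K+2\beta\sum_\y\mu'(\y)\xi(\y)\le\gamma n+C\beta k.
\end{equation}

\medskip\noindent{\it Conclusion.}
Put $J(\y)=(\x^\T\y)^2/(8n)-2\beta\xi(\y)$ and fix $\y\in\mathcal U$. By \eqref{eq:chaos}, $4\beta\xi(\y)$ is a quadratic polynomial in $\x$ with $L^2$ norm at most $C\beta\eta=2C\beta^{-1/2}$. Bonami's inequality $\|\cdot\|_q\le(q-1)\|\cdot\|_2$, valid for such polynomials and $q\ge2$ \cite[Chapter 9]{OD}, gives $\E_\x e^{-4\beta\xi(\y)}\le2$ for large $\beta$. Also $\E_\x e^{(\x^\T\y)^2/(4n)}\le\sqrt2$. By Cauchy--Schwarz, $\E_\x e^{J(\y)}\le2$. Markov's inequality then gives $\sum_{\mathcal U}\mu_0e^J\le Ck$.

Sum the elementary inequality $\mu'J\le\mu'\log(\mu'/\mu_0)-\mu'+\mu_0e^J$ over $\mathcal U$, and use \eqref{eq:KL}:
\[\sum_\y\mu'(\y)\frac{(\x^\T\y)^2}{n^2}\le\frac8n(\gamma n+C\beta k)=8\gamma+C\beta\sigma^2\le0.1.\]
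This proves Theorem~\ref{th:stat}.\qed

\subsection{Proof of Proposition~\ref{pr:opt}}

(i) Comparing with independent Bernoulli$(\frac12)$ edges bounds the mutual information of $\x$ and $\A$ by $\eps^2n^2/2$. A list of size $N$ independent of $\x$ succeeds with probability at most $2Ne^{-n/8}$. By data processing, $(1-\delta)(n/8-\log2N)-\log2\le\eps^2n^2/2$.

(ii) Let $M=\lfloor c\eps^{-2}/\log n\rfloor$, which we may assume positive. Draw independent uniform labelings $\x^1,\dots,\x^M$. Use the edge probabilities $\frac12\prod_a(1+\eps x^a_ix^a_j)$, truncated at $1$. Fix $a$. For small $c$, Hoeffding's inequality shows that, with probability $1-o(1)$, the number $\frac12\prod_{a'\ne a}(1+\eps x_i^{a'}x_j^{a'})$ lies in $[w,1-w]$ for all $i\ne j$. Given the other labelings, Assumption~\ref{as} then holds with $\x=\x^a$. So the list recovers on average at least $(1-\delta-o(1))M$ of the labelings. With probability $1-o(1)$ they are pairwise more than $2\delta$ apart, and each member of the list recovers at most one.\qed

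\subsection{Proof of Theorem~\ref{th:alg}}

Here $\tau$ is at most a small constant. Note that $k\sigma^2=\tau^2$, $\lambda k=\tau$, $\sigma^2=\lambda\tau$ and $\sigma\le\tau$.

\begin{lemma}[Random equivalent of the embedding]\label{lm:emb}
There are a matrix $\U$ independent of $\x$, with rows $\ub_i$, and a unit vector $\z=\ps+\cO(\sigma)$ with $\U\z=0$, such that
\begin{equation}\label{eq:V}
\V=\U+\x\z^\T+\cO_F(\sqrt k).
\end{equation}
Both $\U$ and $\V$ have rank at most $Ck$, operator norm at most $C\sqrt n$, and rows of norm at most $C\sqrt k$. Moreover $\|\Phi(\ps\ps^\T)\|^2\le\lambda$.
\end{lemma}

\begin{proof}
Let $\Lb_0=\D_0^{-1/2}\Y_0\D_0^{-1/2}$, $\bar\Lb=\bar\D^{-1/2}\W\bar\D^{-1/2}$ and $\Lb_1=\eps\X\bar\Lb\X$. These matrices and $\Lb$ have entries $\cO(1/n)$. Any symmetric $\M$ with such entries satisfies $\rank f(\M)\le Ck$. Since $f(t)\le C|t|/\eps$, it also satisfies $\|f(\M)\e_i\|^2\le Ck/n$.

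By \eqref{eq:norm} and \eqref{eq:l2},
\begin{align*}
\|\D^{-\frac12}\Y_0\D^{-\frac12}-\Lb_0\|_F&\le Cn^{-3/2}\|\db-\db_0\|\le C\eps/\sqrt n,\\
\|\D^{-\frac12}\Y_1\D^{-\frac12}-\bar\Lb\|&\le Cn^{-1}\|\Y_1-\W\|+Cn^{-3/2}\|\db-\bar\db\|\le C/\sqrt n.
\end{align*}
So $\|\Lb-\Lb_0-\Lb_1\|\le C\eps/\sqrt n$. By \eqref{eq:sign}, also $\|\Lb_0\Lb_1\|_F\le C\eps/\sqrt n$. The two parts of Lemma~\ref{lm:fun} in the appendix now give $f(\Lb)=f(\Lb_0)+f(\Lb_1)+\cO_F(\sigma)$.

The top eigenvalue of $\bar\Lb$ is $1$, with unit eigenvector $\ph\propto\bar\D^{1/2}\one$. By \eqref{eq:gap}, the other eigenvalues are at most $1-w$. Thus $f(\Lb_1)=\X\ph\ph^\T\X$. By \eqref{eq:l2}, $\X\ph=\ps+\cO(n^{-1/2})$, and so
\[f(\Lb)=f(\Lb_0)+\ps\ps^\T+\cO_F(\sigma).\]
We have $\vb_i=f(\Lb)\e_i/|\psi_i|$. Put $\ub_i=f(\Lb_0)\e_i/\phi_i$. Both $|\psi_i|$ and $\phi_i$ are of order $n^{-1/2}$, which gives the bounds on ranks and norms. Also $\sum_i(|\psi_i|^{-1}-\phi_i^{-1})^2\le Cn$, so $\V=\U+\x\ps^\T+\cO_F(\sqrt k)$. By \eqref{eq:sign}, the projection of $\X\ph$ on the range of $f(\Lb_0)$ is $\cO(\sigma)$. Let $\z$ be the normalized projection of $\ps$ on the orthogonal complement of that range. Then \eqref{eq:V} follows.

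For the last claim, let ${\bf r}=(\Lb-\eps\I)\ps$. By \eqref{eq:l2} and \eqref{eq:linf}, $\|{\bf r}\|\le C/\sqrt n$ and $\|{\bf r}\|_\infty\le C\sqrt{\log n}/n$. Write $f(t)-1=(t-\eps)h(t)$ and $h(t)=\eps^{-1}+t\tilde h(t)$, where $|h|\le C/\eps$ and $|\tilde h|\le C/\eps^2$. The numbers $\zeta_i=\vb_i^\T\ps-x_i=(h(\Lb){\bf r})_i/|\psi_i|$ satisfy $\sum_i\zeta_i^2\le Ck$ and
\[|\zeta_i|\le C\sqrt n\Big(\frac{|r_i|}\eps+\frac{\|\Lb\e_i\|\,\|{\bf r}\|}{\eps^2}\Big)\le C\big(\sigma\sqrt{\log n}+\tau\big)\le1.\]
Since $\Pb\one=0$, we get $\|\Phi(\ps\ps^\T)\|^2\le\frac1n\sum_i(2x_i\zeta_i+\zeta_i^2)^2\le C\sigma^2=C\tau\lambda\le\lambda$.
\end{proof}

Let $\B$ be a centered Gaussian matrix with covariance $\Gamma$, and let $\E_\B$ denote expectation given $\x,\Y_0,\Y_1$. Since $\Gamma\preceq{\rm Id}$, every linear map $\Theta$ on $\mathcal S$ satisfies $\E_\B\|\Theta\B\|^2\le\|\Theta\|_F^2$. In particular,
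\begin{equation}\label{eq:gauss}
\E_\B\|\M\B{\bf a}\|^2\le\|\M\|_F^2\|{\bf a}\|^2.
\end{equation}

\begin{lemma}[A common approximate eigenvector]\label{lm:eig}
Let $\Hb=\Sig\B\Sig$ and $\Q=\I-\z\z^\T$. Then $\|\Sig\|\le C$, $\Sig\z=\z+\cO(\tau)$, and $\E_\B\|\Q\Hb\z\|^2\le C\tau$.
\end{lemma}

\begin{proof}
Define $\Phi_0,\Om_0,\om_0,\Sig_0$ as in Algorithm~\ref{al:2}, with $\U$ in place of $\V$. They are independent of $\x$. Define $\Phi_\star,\Om_\star$ in the same way from $\V_\star=\U+\x\z^\T$. Because $x_i^2=1$ and $\Pb\one=0$,
\begin{equation}\label{eq:Phi}
\Phi_\star\B=\Phi_0\B+\frac2{\sqrt n}\Pb\X\U\B\z.
\end{equation}
By Lemma~\ref{lm:emb},
\begin{equation}\label{eq:PhiF}
\|\Phi-\Phi_\star\|_F^2\le\frac{Ck}n\|\V-\V_\star\|_F^2\le C\tau^2.
\end{equation}

\noindent{\it The weights.} The matrix $\Om$ is the upper left block of the function $t\mapsto\lambda/(\lambda+t^2)$ applied to $\left(\begin{smallmatrix}0&\Phi\\\Phi^*&0\end{smallmatrix}\right)$. This function is $\lambda^{-1/2}$-Lipschitz. By Lemma~\ref{lm:fun}(i), $\|\Om-\Om_\star\|_F^2\le C\tau^2/\lambda\le Ck$. By \eqref{eq:Phi}, $\Phi_\star-\Phi_0$ has rank at most $Ck$. So $\Om_\star-\Om_0$ has rank at most $Ck$, and its norm is at most $1$. Consequently $\|\om-\om_0\|^2\le Ck$. In addition,
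\begin{equation}\label{eq:lev}
\|\I-\Om_0\|_F^2\le\tr(\I-\Om_0)\le\rank\Phi_0\le Ck^2.
\end{equation}
The average $\bar\omega$ of the entries of $\om_0$ is therefore $1-\cO(\tau^2)$.

\medskip\noindent{\it The matrix $\Sig=\V^\T\mathcal D(\om)\V/n$.} Replacing $\V$ by $\V_\star$ changes it by $\cO_F(\sigma)$. Replacing next $\om$ by $\om_0$ changes it by at most
\[n^{-1}\|\V_\star\|\,\|\mathcal D(\om-\om_0)\V_\star\|_F\le C\tau\]
in Frobenius norm. The second replacement changes $\Sig\z$ by only $\cO(\sigma)$, because $\V_\star\z=\x$. Finally $\U^\T\mathcal D(\om_0)\x/n=\cO(\sigma)$ by \eqref{eq:sign}. We obtain
\begin{equation}\label{eq:Sig}
\Sig=\Sig_0+\z\z^\T+\cO_F(\tau),\qquad\Sig\z=\bar\omega\z+\cO(\sigma).
\end{equation}
Lemma~\ref{lm:emb} also gives $\|\Sig\|\le C$ and $\|\Sig\|_F^2\le Ck$.

\medskip\noindent{\it The cross term.} Let $\Z=\Om_0\X\U/\sqrt n$, so that $\|\Z\|\le C$ and $\|\Z\|_F^2\le Ck$. Multiplying \eqref{eq:Phi} by $\Z^\T$ gives
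\[2\hat\Sig\B\z=\Z^\T\Phi\B-\Z^\T(\Phi-\Phi_\star)\B-\Z^\T\Phi_0\B,\qquad\hat\Sig=\frac1n\U^\T\X\Om_0\Pb\X\U.\]
We bound the mean square of each term on the right. For the first, $\Phi\Gamma\Phi^*\preceq\lambda\I$ gives $\lambda\|\Z\|_F^2\le C\tau$. For the second, \eqref{eq:PhiF} gives $C\tau^2$. For the third, $\Om_0\Phi_0\Phi_0^*\Om_0\preceq\lambda\I$ gives $\lambda\|\U\|_F^2/n\le C\tau$. Hence $\E_\B\|\hat\Sig\B\z\|^2\le C\tau$.

Since $\Om_0\one=\one$,
\[\hat\Sig-\Sig_0=\frac1n\sum_{i\ne j}x_ix_j(\Om_0)_{ij}\ub_i\ub_j^\T-\frac1{n^2}\U^\T\x\x^\T\U.\]
By \eqref{eq:lev}, the first term has mean squared Frobenius norm at most $Ck^4/n^2=C\tau^4$ over $\x$. By \eqref{eq:sign}, the second is $\cO_F(\sigma^2)$. With \eqref{eq:gauss}, we conclude that $\E_\B\|\Sig_0\B\z\|^2\le C\tau$.

Finally, \eqref{eq:Sig} gives $\Q\Sig=\Sig_0+\cO_F(\tau)$ and $\Q\Hb\z=\Q\Sig\B(\bar\omega\z+\cO(\sigma))$, where the error terms do not depend on $\B$. By \eqref{eq:gauss}, $\E_\B\|\Q\Hb\z\|^2\le C(\tau+\tau^2+k\sigma^2)\le C\tau$.
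\end{proof}

\noindent{\it Rounding.} By Lemma~\ref{lm:emb}, $\langle\ps\ps^\T,\Gamma^{-1}\ps\ps^\T\rangle\le2$. Equivalently, $\Gamma\succeq\frac12(\ps\ps^\T)\otimes(\ps\ps^\T)$. We can thus write
\[\B=g\,\ps\ps^\T+\B',\]
where $g\sim\mathcal N(0,\frac12)$ is independent of the centered Gaussian matrix $\B'$, whose covariance is at most ${\rm Id}$. Let $\Hb'=\Sig\B'\Sig$. Lemma~\ref{lm:eig} gives $\Sig\ps=\z+\cO(\tau)$ and
\[\Hb=(ag+g')\z\z^\T+\Q\Hb'\Q+{\bf E},\qquad\E_\B\|{\bf E}\|_F^2\le C\tau.\]
Here $a=(\z^\T\Sig\ps)^2\ge\frac12$, and $g'=\z^\T\Hb'\z$ is a centered Gaussian of variance at most $2$, independent of $g$. By Lemma~\ref{lm:fun}(i),
\[\big\|\chi(\Hb)-\chi(ag+g')\z\z^\T-\chi(\Q\Hb'\Q)\big\|_F\le\|{\bf E}\|_F.\]
Multiply by $\sign(g)$ and take expectations. The term $\chi(\Q\Hb'\Q)$ is independent of $g$ and disappears. Thus
\[\E_\B[\sign(g)\chi(\Hb)]=\kappa\,\z\z^\T+\cO(\sqrt\tau),\qquad\kappa=\tfrac12\E\big[\chi(g'+a|g|)-\chi(g'-a|g|)\big],\]
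and $\kappa$ is bounded below by a positive absolute constant.

One of the sign patterns tried in the last step of the algorithm is $s_t=\sign(g_t)$, where $g_t$ is the variable $g$ of $\B_t$. For this pattern the summands are independent, identically distributed, and of norm at most $1$. By the matrix Hoeffding inequality \cite{T}, their average is within $\theta$ of its mean in operator norm, except with probability $2ne^{-m\theta^2/32}$. Its top eigenvector is then $\pm\z+\cO(\theta+\sqrt\tau)$, hence also $\pm\ps+\cO(\theta+\sqrt\tau)$. Each $\psi_i$ has sign $x_i$ and modulus at least $c/\sqrt n$. So the signs of this eigenvector have error at most $C(\theta^2+\tau)$. Choose $\theta$ and $\tau$ so that this is at most $\delta$, and take $m\ge64\theta^{-2}\log n$. The number $2^m$ of patterns is polynomial in $n$.\qed

\subsection{Proof of Theorem~\ref{th:low}}

The hypotheses give $\sqrt n\ll p\le n$ and $\ell=o(p^2/n)$.

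(i) Under $\mathbb P$,
\[\tfrac12e^{b\g_i^\T\g_j}=W_{ij}(1+\eps x_ix_j),\qquad W_{ij}=\tfrac12\cosh(b)\,e^{b(\g_i')^\T\g_j'}.\]
This background is independent of $\x$. With probability $1-o(1)$, $|(\g_i')^\T\g_j'|\le C\sqrt{p\log n}$ for all $i\ne j$. For small $c_0$ these $W_{ij}$ then lie in $[w,1-w]$. The diagonal plays no role in the graph, so Assumption~\ref{as} holds.

Permute the nodes at random and run the algorithm on the graph alone. Fix $\delta'\in(\delta,\frac12)$. Accept if some member of the list, up to sign, disagrees with at most $\delta's$ of the observed labels. Under $\mathbb P$, the labeled nodes form a uniform sample independent of the permuted instance. So the test accepts with probability at least $1-\delta-o(1)$. Under $\mathbb Q$, the labels are independent of the list. So it accepts with probability at most $n^{\cO(1)}e^{-2(1/2-\delta')^2s}=o(1)$.

(ii) Let $\bar T$ be the conditional expectation of $T$ given $\g_1,\dots,\g_n$ and $x_1,\dots,x_s$. It is the same bounded continuous function under both laws, and $\Var_{\mathbb Q}\bar T\le\Var_{\mathbb Q}T$. It belongs to the closed subspace $\mathcal H\subset L^2(\mathbb Q)$ spanned by functions of $(x_i,\g_i)_{i\le s}$ and of at most $2\ell$ other vectors $\g_i$.

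For $t\in(0,1)$, define $\mathbb P_t$ like $\mathbb P$, but with $\tht^\T\g_i\sim\mathcal N(tx_i,1-t^2)$. Let $\Lambda$ be the projection on $\mathcal H$ of $d\mathbb P_t/d\mathbb Q$. By Cauchy--Schwarz,
\[|\E_{\mathbb P_t}\bar T-\E_{\mathbb Q}\bar T|^2\le(\|\Lambda\|^2-1)\Var_{\mathbb Q}T.\]
It suffices to show $\|\Lambda\|^2\le1+o(1)$ uniformly in $t$, and then let $t\uparrow1$.

Let $h_j$ be the orthonormal Hermite polynomials. Given $\tht$, the likelihood ratio is a product over the nodes. By Mehler's formula, a labeled node contributes $\sum_jt^jh_j(x_i)h_j(\tht^\T\g_i)$. An unlabeled node contributes the terms with even $j$. Note that $h_2(1)=0$. Let $\rho$ be the inner product of two independent copies of $\tht$. Expanding the product over the unlabeled nodes into orthogonal terms gives
\[\|\Lambda\|^2=\E\Big[K_1(\rho)^s\sum_{r=0}^{2\ell}\binom{n-s}rK_2(\rho)^r\Big],\]
where
\[K_1(\rho)=\sum_{j\ge0}h_j(1)^2(t^2\rho)^j,\qquad K_2(\rho)=\sum_{j\ge4,\ j\text{ even}}h_j(1)^2(t^2\rho)^j.\]
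By Cram\'er's inequality for Hermite functions, $\sup_j|h_j(1)|<\infty$. With $\varrho=\rho^2/(1-\rho^2)$, it follows that $|K_1|\le(1+C\sqrt\varrho)^2$ and $0\le K_2\le C\varrho^2$.

The variable $\varrho$ is a ratio of independent $\chi^2_1$ and $\chi^2_{p-1}$ variables. Hence $\E\varrho^j\le(2j)^j/(p-1-2j)^j\le(Cj/p)^j$ for integers $1\le j\le p/4$. For $1\le r\le2\ell$ we deduce
\[\|K_1^s\|_2\le\big(1+C\sqrt{s/p}\big)^{2s}=1+o(1),\qquad\|K_2^r\|_2\le(Cr/p)^{2r}.\]
Using Cauchy--Schwarz and $\binom nr\le(en/r)^r$,
\[\|\Lambda\|^2\le(1+o(1))\Big[1+\sum_{r=1}^{2\ell}\Big(\frac{Cnr}{p^2}\Big)^r\Big]=1+o(1),\]
which completes the proof.\qed

\appendix
\section{Intermediary results}

\begin{lemma}\label{lm:fun}
Let $\M,\N$ be symmetric matrices.
\begin{enumerate}
\item[(i)] If $h$ is $L$-Lipschitz, then $\|h(\M)-h(\N)\|_F\le L\|\M-\N\|_F$, and
\[\|h(\M)-h(\N)\|_F^2\le L^2\big(\rank h(\M)+\rank h(\N)\big)\|\M-\N\|^2.\]
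\item[(ii)] The filter $f$ satisfies $\|f(\M+\N)-f(\M)-f(\N)\|_F\le C\eps^{-2}\|\M\N\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(m_a,{\bf p}_a)$ and $(n_b,{\bf q}_b)$ be the eigenpairs of $\M$ and $\N$. Then
\[\|h(\M)-h(\N)\|_F^2=\sum_{a,b}\big(h(m_a)-h(n_b)\big)^2({\bf p}_a^\T{\bf q}_b)^2.\]
Each term is at most $L^2({\bf p}_a^\T(\M-\N){\bf q}_b)^2$, and it vanishes unless $h(m_a)\ne0$ or $h(n_b)\ne0$. Both bounds follow.

(ii) The matrix ${\bf G}(t)=e^{it(\M+\N)}-e^{it\M}-e^{it\N}+\I$ vanishes at $t=0$ and solves
\[{\bf G}'=i(\M+\N){\bf G}+i\N(e^{it\M}-\I)+i\M(e^{it\N}-\I).\]
The last two terms each have Frobenius norm at most $|t|\,\|\M\N\|_F$. By Duhamel's formula, $\|{\bf G}(t)\|_F\le t^2\|\M\N\|_F$. Write $f(u)=\int e^{itu}\hat f(t)\,dt$. Since $f(0)=0$, the matrix to be bounded equals $\int{\bf G}(t)\hat f(t)\,dt$, and $\int t^2|\hat f(t)|\,dt=C\eps^{-2}$.
\end{proof}

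\end{document}
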